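# Set-Theoretic Completeness for Conditional Logic on Arbitrary Sets of Worlds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halpern characterized the conditional operators on events that arise from preferential orders on a finite set of worlds. This paper gives a characterization for every set $W$ of worlds, where all subsets of $W$ are events and conditionals have the Lewis–Burgess semantics. The orders need be neither total nor well-founded. Three infinitary axioms are added to the basic finitary ones, and none of the three can be dropped. The same method characterizes the operators that arise from topologies. Finally, for each infinite cardinal $\mu$, sound $\forall\exists$ axioms with at most $\mu$ universally quantified event variables can characterize the preferential operators on $W$ if and only if $|W|\le 2^\mu$.

## 1 Introduction

A conditional can be treated as an operation on sets. Given events $H$ and $E$, that is, subsets of a set $W$ of worlds, it returns the event $H\leadsto E$ that $E$ would hold if $H$ did. A set-theoretic completeness theorem lists the properties that such an operation must have in order to come from a structure of a given kind on $W$. We are not allowed to add or duplicate worlds when building the structure.

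Halpern [1999] proves a theorem of this type for frames in which each world orders worlds by closeness. His theorem assumes that $W$ is finite, and its proof is an induction on the size of events. If $W$ is infinite, an event may have no closest worlds. The usual response, due to Lewis [1973] for total orders and Burgess [1981] for partial ones, is to ask that $E$ eventually hold as we move through closer and closer $H$-worlds. Halpern points out that the resulting operator need not respect infinite conjunctions. Drawing on Friedman, Halpern, and Koller [2000], he also points out that it has other infinitary properties, related to the lottery paradox. He does not give a complete list of them.

I give a complete list here. One axiom is an infinitary form of Halpern's axiom for splitting an antecedent. The second is a form of the lottery property. The third limits the ways in which reasoning by infinitely many cases can fail. The resulting theorem holds for every $W$, and for every combination of centering, totality, linearity, universality, and well-foundedness. For finite $W$ it reduces to Halpern's theorem.

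The closest earlier results on infinite sets assume either totality or a form of well-foundedness. In the total case, Lewis [1973] passes between orderings of worlds and orderings of propositions, and Schlechta [2004] studies representation by ranked structures without the assumption that closest worlds exist. Marti and Pinosio [2020] prove a duality between an infinitary version of the system P of Kraus, Lehmann, and Magidor [1990] and well-founded convex geometries, which generalize well-founded posets. Freund [1993] studies representation without duplicate worlds in a syntactic setting, where minimal worlds are assumed to exist. As far as I know, the operators of arbitrary partial preorders have not been characterized before. I claim no novelty for the total or well-founded cases taken alone.

Two ideas in the proof are borrowed. One is to associate a closure operator with a conditional, as in [Koshevoy 1999; Marti and Pinosio 2020]. The other is the topological reading of the Lewis–Burgess clause [Marti and Pinosio 2014].

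Section 2 proves the main theorem and shows that each new axiom is needed. Section 3 extends the theorem to topologies. Section 4 determines how many variables $\forall\exists$ axioms need, and Section 5 concludes. The axiom of choice is assumed throughout.

## 2 Preferential Orders

### 2.1 The Finite Case: A Review

A *preferential frame* on a nonempty set $W$ assigns to each world $w$ a set $W_w\subseteq W$ and a reflexive, transitive relation $\preceq^w$ on $W_w$. Write $x\prec^w y$ if $x\preceq^w y$ and not $y\preceq^w x$. The *operator of the frame* is defined by

$$w\in H\to E\quad\text{iff}\quad \forall x\in H\cap W_w\ \exists y\in H\ \big(y\preceq^w x\ \text{ and }\ \forall z\in H\,(z\preceq^w y\Rightarrow z\in E)\big).\tag{1}$$

Call such operators *preferential*. If $\prec^w$ is well-founded, (1) says that $E$ contains all the minimal elements of $H\cap W_w$, which is Halpern's definition for finite $W$. (His display for infinite $W$ has $y\in E$ and $z\prec^w y$. That is equivalent for antisymmetric orders. When there are ties, we need $z\preceq^w y$ to agree with the finite definition.)

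A frame may satisfy any of the following conditions, each understood to hold for all $w$. The first four are Halpern's.

- **P1.** $w\in W_w$, and $w\prec^w x$ for every other $x\in W_w$.
- **P2.** $\preceq^w$ is total on $W_w$.
- **P3.** Any two distinct elements of $W_w$ are comparable under $\prec^w$.
- **P4.** $W_w=W$.
- **P5.** $\prec^w$ is well-founded.

Now let $\leadsto\,:2^W\times2^W\to2^W$ be any operator, and write $\neg E$ for $W-E$. I keep Halpern's names for the following axioms.

- **C0′.** $\bigcap_{j\in J}(H\leadsto E_j)=H\leadsto\bigcap_{j\in J}E_j$, for every index set $J$.
- **C1′.** $(H\leadsto H)=W$.
- **C2′.** $(H\leadsto H')\cap(H'\leadsto H)\cap(H\leadsto E)\subseteq H'\leadsto E$.
- **C3′.** $H\cap(H\leadsto E)=H\cap E$.
- **C4′.** $(H\leadsto E)\cup(H\leadsto\neg E)=W$.
- **C5′.** $(H_1\leadsto E)\cap(H_2\leadsto E)\subseteq(H_1\cup H_2)\leadsto E$.
- **C6′.** $(H\leadsto E_1)\cap(H\leadsto E_2)\subseteq(H\cap E_1)\leadsto E_2$.
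- **C7′.** $\neg(H\leadsto\neg E_1)\cap(H\leadsto E_2)\subseteq(H\cap E_1)\leadsto E_2$.
- **C8′.** $(H\leadsto\emptyset)=\emptyset$ if $H\ne\emptyset$.
- **C9′.** $H\leadsto(E_1\cup E_2)\subseteq\bigcup_{H_1\cup H_2=H}\big((H_1\leadsto E_1)\cap(H_2\leadsto E_2)\big)$.
- **C10′.** $(H\leadsto E_1)\cap(H\leadsto E_2)=H\leadsto(E_1\cap E_2)$.

Call C1′, C5′, C6′, and C10′ the *basic axioms*. They imply C2′ (Lemma 2.3).

**Theorem 2.1** [Halpern 1999, Section 3.3]**:** *Let $W$ be finite, let $\mathcal P$ be a subset of {P1, P2, P3, P4}, and let $\mathcal C$ be the corresponding subset of {C3′, C7′, C4′, C8′}. An operator is that of a preferential frame on $W$ satisfying $\mathcal P$ iff it satisfies the basic axioms, C2′, C9′, and $\mathcal C$.*

### 2.2 The General Case: Axioms

The new axioms are easiest to state with an abbreviation. Let

$$H\leadsto^*E=\bigcup_{(H_j)\,:\ \bigcup_jH_j=H}\ \bigcap_j\,(H_j\leadsto E),$$

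where the union ranges over families of any size. Thus $H\leadsto^*E$ says that $H$ can be divided into cases, possibly overlapping, in each of which $E$ would hold. I say then that $E$ holds *piecewise* on $H$.

This is weaker than $H\leadsto E$. Suppose that $H$ is a descending chain $x_0\succ x_1\succ\cdots$ and that $E$ consists of the terms with even index. Every element of $H$ has both an $E$-world and a $\neg E$-world below it. So $E$ and $\neg E$ both hold piecewise on $H$, although neither holds outright.

Consider the following axioms.

- **C11′.** $H\leadsto\bigcup_{j\in J}E_j\ \subseteq\ \bigcup_{\bigcup_{j\in J}H_j=H}\ \bigcap_{j\in J}(H_j\leadsto E_j)$, for every nonempty $J$.
- **C12′.** $(H\leadsto^*E)\cap(H\leadsto\neg E)\subseteq H\leadsto\emptyset$.
- **C13′.** $H\leadsto^*E\ \subseteq\ \bigcup_{H_1\cup H_2=H}\big((H_1\leadsto E)\cap(H_2\leadsto^*E)\cap(H_2\leadsto^*\neg E)\big)$.
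- **C4\*.** $(H\leadsto^*E)\cup(H\leadsto^*\neg E)=W$.

C11′ extends C9′ to infinite unions. C12′ is a form of the lottery property: if $E$ would hold in each case, then the cases together cannot yield $\neg E$, except vacuously. C13′ says that an argument by cases succeeds, except on a part of $H$ where it supports $E$ and $\neg E$ alike. C4\* will replace C4′, which fails on the linear order just described.

**Theorem 2.2:** *Let $W$ be any nonempty set, let $\mathcal P$ be a subset of {P1, P2, P3, P4, P5}, and let $\mathcal C$ be the corresponding subset of {C3′, C7′, C4\*, C8′, C0′}. The operator of a preferential frame on $W$ satisfying $\mathcal P$ satisfies the basic axioms, C11′–C13′, and $\mathcal C$. Conversely, every operator satisfying these axioms is the operator of a preferential frame on $W$ satisfying $\mathcal P$. The sets $W_w$ and the strict orders $\prec^w$ are determined by the operator.*

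To recover Theorem 2.1, suppose that $W$ is finite. The basic axioms then make $\leadsto^*$ equal to $\leadsto$. Hence C4\* is C4′, C12′ follows from C10′, and C13′ holds with $H_2=\emptyset$. Also, C11′ follows by repeated use of C9′.

### 2.3 Soundness and Completeness

Each axiom imposes a separate condition at each world. So fix $w$, and write $H\vdash E$ for $w\in H\leadsto E$ and $H\vdash^*E$ for $w\in H\leadsto^*E$. The first lemma collects standard facts.

**Lemma 2.3:** *The basic axioms imply the following.*

- (a) *If $H\subseteq E$ then $H\vdash E$. If $H\vdash E$ and $H\cap E\subseteq F$, then $H\vdash F$.*
- (b) *If $H_1\vdash E_1$ and $H_2\vdash E_2$, then $H_1\cup H_2\vdash E_1\cup E_2$.*
- (c) *If $H\vdash E$ and $H\cap E\subseteq G\subseteq H$, then $G\vdash E$.*
- (d) *C2′ holds.*

**Proof:** C10′ makes $\vdash$ monotone on the right, and together with C1′ gives (a). Part (b) follows from (a) and C5′. For (c), we have $H\vdash G$ by (a), so C6′ applies. For (d), suppose $H\vdash H'$, $H'\vdash H$, and $H\vdash E$. By C6′, $H\cap H'\vdash E$. Since $H'-H\vdash\neg H$, part (b) gives $H'\vdash E\cup\neg H$. Now $H'\vdash H$, C10′, and (a) give $H'\vdash E$. ∎

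Define
$$c(A)=\{x\in W: A\cup\{x\}\vdash A\}.$$

**Lemma 2.4:** *Assume the basic axioms.*

- (a) *$A\subseteq c(A)$, and $c$ is monotone.*
- (b) *If $H\vdash E$ then $H\subseteq c(H\cap E)$. Moreover, $H\vdash^*E$ iff $H\subseteq c(H\cap E)$.*
- (c) *Under C9′, $c$ preserves binary unions. Under C11′, it preserves unions of nonempty families.*
- (d) *If $c$ preserves unions of nonempty families, then $c(c(A))=c(A)$.*

**Proof:** Part (a) follows from Lemma 2.3(a),(b).

For (b), suppose $H\vdash E$ and $x\in H$. By Lemma 2.3(c),(a), we have $(H\cap E)\cup\{x\}\vdash H\cap E$. This proves the first claim. Applying it to each case and using monotonicity, we see that $H\vdash^*E$ implies $H\subseteq c(H\cap E)$. For the converse, use the cases $(H\cap E)\cup\{x\}$ with $x\in H$.

For (c), suppose $x\in c(\bigcup_jA_j)$. The relevant axiom writes $\{x\}\cup\bigcup_jA_j$ as a union of sets $H_j$ with $H_j\vdash A_j$. Some $H_j$ contains $x$, and then $x\in c(A_j)$ by (b). The other inclusion is monotonicity.

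For (d), the case $c(A)=\emptyset$ is trivial. Otherwise, it suffices to show that $y\in c(A)$ and $x\in c(\{y\})$ imply $x\in c(A)$. Let $H=A\cup\{y\}$ and $H'=A\cup\{x,y\}$. Then $H\vdash H'$ and $H\vdash A$, and $H'\vdash H$ by Lemma 2.3(b). So $H'\vdash A$ by C2′, and $x\in c(A)$ by (b). ∎

It helps to restate (1) topologically. Let $V\subseteq W$ carry a topology, with closure operator $\mathrm{cl}$. Say that this space *induces* $\vdash$ if, for all $H$ and $E$,

$$H\vdash E\quad\text{iff}\quad E\text{ contains a dense open subset of the subspace }H\cap V.$$

The *down-set topology* of a partial order has the downward closed sets as its open sets. The closure of a set in this topology is its upward closure. A space is $T_D$ [Aull and Thron 1962] if $\mathrm{cl}\{x\}-\{x\}$ is closed for every $x$. Down-set topologies of partial orders are clearly $T_D$.

**Lemma 2.5:** *Let $\vdash$ be defined by (1) from a preorder $\preceq$ on $V$. Let $x\le y$ mean that $x\prec y$ or $x=y$. Then the down-set topology of $\le$ induces $\vdash$. In particular, $\vdash$ depends only on $V$ and $\prec$.*

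**Proof:** We may assume $H\subseteq V$. Call $y\in H$ *$\preceq$-good* if every $z\in H$ with $z\preceq y$ is in $E$, and define *$\le$-good* likewise. The $\le$-good points form the largest open subset of $H$ contained in $E$. So (1), applied to $\le$, is the topological condition. It remains to show that (1) holds for $\preceq$ iff it holds for $\le$.

Suppose it holds for $\preceq$, and let $x\in H$. If some $x'\in H$ has $x'\prec x$, then a $\preceq$-good $y\preceq x'$ is $\le$-good and satisfies $y\le x$. Otherwise $x$ is minimal in $H$, so it is tied with a $\preceq$-good point. Then $x\in E$, and $x$ itself is $\le$-good.

Suppose it holds for $\le$. Then all minimal points of $H$ are in $E$. Given $x\in H$, choose a $\le$-good $y\le x$. Any $y'\in H$ with $y'\prec y$ is $\preceq$-good. If there is no such $y'$, then every $z\in H$ with $z\preceq y$ is minimal, so $y$ is $\preceq$-good. ∎

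**Lemma 2.6:** *Suppose a space $V$ induces $\vdash$. Write $H\vdash^dE$ if $H\cap V\cap E$ is dense in $H\cap V$.*

- (a) *The basic axioms and C9′ hold. If closure preserves arbitrary unions, then C11′ holds.*
- (b) *C12′ and C13′ hold with $\vdash^d$ in place of $\vdash^*$.*
- (c) *If the space is $T_D$, then $\vdash^d$ and $\vdash^*$ coincide.*

**Proof:** Worlds outside $V$ affect neither $\vdash$ nor $\vdash^d$, and can be added to any member of a cover. So assume $V=W$.

(a) C1′ is trivial. If $U_1\subseteq E_1$ and $U_2\subseteq E_2$ are dense and open in $H$, then $U_1\cap U_2$ is dense and open both in $H$ and in $H\cap E_1$. This gives C10′ and C6′.

For C5′, note that $H\vdash E$ iff every open set meeting $H$ has an open subset that meets $H$ and misses $H-E$. Suppose $H_1\vdash E$ and $H_2\vdash E$, and take an open set that meets $H_1\cup H_2$, say in $H_1$. Shrink it so that it meets $H_1$ and misses $H_1-E$. If it now meets $H_2$, shrink it again so that it meets $H_2$ and misses $H_2-E$. The result meets $H_1\cup H_2$, and does so only within $E$.

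For C9′ and C11′, let $U\subseteq\bigcup_jE_j$ be dense and open in $H$. Put
$$U_j=U\cap E_j,\qquad H_j=U_j\cup\big((H-U)\cap\mathrm{cl}\,U_j\big).$$
Then $U_j=H_j\cap U$ is dense and open in $H_j$, so $H_j\vdash E_j$. The $H_j$ cover $H$ whenever $\mathrm{cl}\,U=\bigcup_j\mathrm{cl}\,U_j$, which is always so for two sets.

(b) A dense subset of a nonempty space meets every dense open subset. This gives C12′. For C13′, suppose $H\vdash^dE$. Let $U$ be the interior of $H\cap E$ in $H$, and put $H_1=H\cap\mathrm{cl}\,U$ and $H_2=H-H_1$. Then $H_1\vdash E$. Since $H_2$ is open in $H$, we have $H_2\vdash^dE$. An open subset of $H_2$ contained in $E$ is contained in $U$, and so is empty. Hence $H_2\vdash^d\neg E$.

(c) If each $H_j\vdash E$, then $H_j\subseteq\mathrm{cl}(H_j\cap E)$ for each $j$. So $\vdash^*$ implies $\vdash^d$. Conversely, let $A=H\cap E$ be dense in $H$, and let $x\in H-A$. The set $A\cap\mathrm{cl}\{x\}$ lies in the closed set $\mathrm{cl}\{x\}-\{x\}$, so $x$ is in the closure of $B=A-\mathrm{cl}\{x\}$. Then $B$ is dense and open in $B\cup\{x\}$, so $B\cup\{x\}\vdash E$. These sets, together with $A$, cover $H$. ∎

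The next lemma is the main step in the completeness proof. In this section it is used only with $k=c$.

**Lemma 2.7:** *Assume the basic axioms and C9′. Let $k:2^W\to2^W$ be idempotent, preserve binary unions, and satisfy $c(A)\subseteq k(A)$ for all $A$. Put $V=W-k(\emptyset)$, and write $H\vdash^kE$ for $H\subseteq k(H\cap E)$. Then $\mathrm{cl}\,A=k(A)\cap V$ defines a topology on $V$. This space induces $\vdash$, provided that*

- (i) *C12′ holds with $\vdash^k$ in place of $\vdash^*$, and*
- (ii) *$H\vdash U$ whenever $H\subseteq V$ and $U$ is dense and open in $H$.*

*Condition (ii) follows from C13′ with $\vdash^k$ in place of $\vdash^*$.*

**Proof:** The Kuratowski axioms for $\mathrm{cl}$ are immediate. For $H\subseteq V$, the statement $H\vdash^kE$ says that $H\cap E$ is dense in $H$.

I prove the last claim first. If $U$ is dense and open in $H\subseteq V$, then $H\vdash^kU$. So $H=H_1\cup H_2$, where $H_1\vdash U$, $H_2\vdash^kU$, and $H_2\vdash^k\neg U$. Since $H-U$ is closed in $H$, the last of these gives $H_2\cap U=\emptyset$. Then $H_2\vdash^kU$ forces $H_2=\emptyset$. Hence $H\vdash U$.

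Now assume (i) and (ii). For any $H$, we have $H-V\vdash^k\emptyset$ and $H-V\vdash\neg\emptyset$. So $H-V\vdash\emptyset$ by (i). By Lemma 2.3(b), $H\cap V\vdash E$ therefore implies $H\vdash E$. In particular $H\vdash V$, so the converse implication holds by C6′. Thus we need only consider $H\subseteq V$.

If $E$ contains a dense open subset of $H$, then $H\vdash E$ by (ii). Conversely, suppose $H\vdash E$. Let $U$ be the interior of $H\cap E$ in $H$, and let $D=H-\mathrm{cl}\,U$. We must show that $D$ is empty. Since $D$ is open in $H$ and misses $U$, no nonempty open subset of $D$ is contained in $E$. That is, $D\vdash^k\neg E$.

On the other hand, $H\vdash(D\cap E)\cup(H-D)$. By C9′, we can write $H=H_1\cup H_2$ with $H_1\vdash D\cap E$ and $H_2\vdash H-D$. By Lemma 2.4(b),
$$H_2\subseteq H\cap\mathrm{cl}(H-D)=H-D.$$
Hence $D\subseteq H_1$, and Lemma 2.3(c),(a) gives $D\vdash E$. Now (i), applied to $\neg E$, gives $D\vdash\emptyset$. Therefore $D\subseteq c(\emptyset)\cap V=\emptyset$. ∎

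**Proof of Theorem 2.2:** The basic axioms and C11′–C13′ are sound by Lemmas 2.5 and 2.6.

For the converse, fix $w$. By Lemma 2.4, we can apply Lemma 2.7 with $k=c$. We obtain a space $V$ that induces $\vdash$, and in which closure preserves arbitrary unions. For $x,y\in V$, let $x\le y$ iff $y\in c(\{x\})$. This relation is reflexive, and it is transitive because $c$ is monotone and idempotent. If $x\le y\le x$ and $x\ne y$, then C10′ gives $\{x,y\}\vdash\emptyset$, so $x\in c(\emptyset)$, contrary to $x\in V$. So $\le$ is a partial order. The closure of a set is its upward closure, so the topology is the down-set topology. Take $W_w=V$ and let $\preceq^w$ be $\le$. By Lemma 2.5, doing this for every $w$ gives a frame with operator $\leadsto$.

In any preferential frame, (1) shows that

$$x\in W_w\ \text{ iff }\ \{x\}\not\vdash\emptyset,\qquad x\prec^wy\ \text{ iff }\ \{x,y\}\vdash\{x\}\quad(x,y\in W_w,\ x\ne y).\tag{2}$$

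This proves uniqueness.

It remains to match P1–P5 with their axioms. Write $V$, $\preceq$, $\prec$ for $W_w$, $\preceq^w$, $\prec^w$. I first show that each condition other than P2 holds in a frame exactly when its axiom does.

*P1 and C3′.* If $w$ is strictly least and $w\in H$, then $H\vdash E$ iff $w\in E$, which is C3′. Conversely, C3′ gives $\{w\}\not\vdash\emptyset$ and $\{w,y\}\vdash\{w\}$, so P1 follows from (2).

*P3 and C4\*.* By Lemma 2.6(c), C4\* says that $E$ or $\neg E$ is dense in $H\cap V$. If the order is linear and $E$ is not dense, then a nonempty initial segment of $H\cap V$ lies in $\neg E$, so $\neg E$ is dense. If distinct $x,y\in V$ are incomparable under $\prec$, then C4\* fails for $H=\{x,y\}$ and $E=\{x\}$.

*P4 and C8′.* These match because $H\vdash\emptyset$ iff $H\cap V=\emptyset$.

*P5 and C0′.* Under P5, $H\vdash E$ iff $E$ contains the minimal points of $H\cap V$, so C0′ holds. If $H$ is a chain $x_0\succ x_1\succ\cdots$, then $H\vdash\neg\{x_n\}$ for every $n$ but $H\not\vdash\neg H$, so C0′ fails.

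*P2 and C7′.* Suppose that $\preceq$ is total, $H\not\vdash\neg E_1$, and $H\vdash E_2$. By (1), there is $x_0\in H\cap V$ such that every $y\in H$ with $y\preceq x_0$ has some $z\preceq y$ in $H\cap E_1$. By totality, every $y\in H\cap V$ has such a $z$. Given $x\in H\cap E_1\cap V$, choose $y\preceq x$ as in (1) for $H\vdash E_2$, and then choose $z\preceq y$ in $H\cap E_1$. This $z$ is the witness that (1) requires for $H\cap E_1\vdash E_2$.

Conversely, suppose C7′ holds. As in the finite case, we show that $\prec$ is *modular*: if $x\prec y$ and $z\in V$, then $x\prec z$ or $z\prec y$. If neither holds, then $x,y,z$ are distinct and the minimal points of $H=\{x,y,z\}$ are $x$ and $z$. So $H\vdash\{x,z\}$ and $H\not\vdash\neg\{y,z\}$. Then C7′ gives $\{y,z\}\vdash\{z\}$, so $z\prec y$, a contradiction. By modularity, the relation "not $y\prec x$" is a total preorder with strict part $\prec$. Replace $\preceq$ by this relation. The operator is unchanged by Lemma 2.5, and P1, P3, P4, and P5 are unaffected. ∎

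### 2.4 Independence

None of C11′–C13′ can be dropped, even for countable $W$ and in the presence of C7′–C9′.

The examples are built like possibility measures. Let $r$ map events to a linearly ordered set, with $r(A\cup B)=\max(r(A),r(B))$ and $r(\emptyset)<r(A)$ for $A\neq\emptyset$. At every world, put

$$H\vdash E\quad\text{iff}\quad H=\emptyset\ \text{ or }\ r(H-E)<r(H).\tag{3}$$

C1′, C5′, C8′, and C10′ are immediate. Each of $H\vdash E_1$ and $H\not\vdash\neg E_1$ implies $r(H\cap E_1)=r(H)$, and this gives C6′ and C7′.

Next, suppose $\emptyset\ne H\vdash\bigcup_jE_j$, and let $N=H-\bigcup_jE_j$. If $r(N)<r(H\cap E_i)$ for some $i$, we obtain the cover required by C11′ by taking the sets $H\cap E_j$ and adding $N$ to the $i$th. With two sets $E_j$ there is always such an $i$, so C9′ holds.

**Example 2.8:** (Compare [Halpern 1999, Example 3.4].) Let $W=\mathbb N$, and let $r(A)$ be $0$, $1$, or $2$ according as $A$ is empty, finite and nonempty, or infinite. Then $\vdash$ is induced by the cofinite topology, which is $T_D$. So C12′ and C13′ hold by Lemma 2.6. But $W\vdash\bigcup_{n>0}\{n\}$, while $G\vdash\{n\}$ only if $G\subseteq\{n\}$. So C11′ fails. ∎

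**Example 2.9:** Let $W=\mathbb N$, let $r(\emptyset)=-1$, and let $r(A)=\max A$ for other finite $A$. For infinite $A$, let $r(A)=\omega+1$ if $A$ contains infinitely many even numbers, and $r(A)=\omega$ otherwise. By Lemma 2.4(b), $H\vdash^*E$ iff $H\cap E$ is cofinal in $H$ in the usual order. So C12′ fails when $H=W$ and $E$ is the set of odd numbers.

For C13′, suppose $H\vdash^*E$. If $H-E$ is also cofinal in $H$, take $H_1=\emptyset$. Otherwise some element of $H$ exceeds all elements of $H-E$. Then $H\vdash E$, and we take $H_2=\emptyset$.

For C11′, suppose $H\vdash\bigcup_jE_j$, and put $A_j=H\cap E_j$. If finitely many $A_j$ cover $\bigcup_jA_j$, use C9′ repeatedly. Otherwise, we can choose distinct indices $j_0,j_1,\ldots$ and distinct numbers $a_n\in A_{j_n}$. Put $H_{j_n}=A_{j_n}\cup\{x\in H:x<a_n\}$, and put $H_j=A_j$ for the other indices. Then $H_j\vdash E_j$ for all $j$. These sets cover $H$ because the $a_n$ are unbounded. ∎

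**Example 2.10:** Let $W=\mathbb N\cup\{\omega\}$, let $r(\emptyset)=-1$, and let $r(A)=\sup A$ otherwise. C11′ holds because $r(N)<\sup_jr(H\cap E_j)$ implies $r(N)<r(H\cap E_i)$ for some $i$. C12′ holds because $H\vdash^*E$ implies $r(H\cap E)=r(H)$.

Now $W\vdash^*\{\omega\}$, by the cases $\{n,\omega\}$. Suppose $W=H_1\cup H_2$ as in C13′. Since $H_1\vdash\{\omega\}$, the set $H_1$ is finite. So $H_2$ is nonempty, and $H_2\vdash^*\{\omega\}$ gives $\omega\in H_2$. But no set $G$ containing $\omega$ has $G\vdash\neg\{\omega\}$, which contradicts $H_2\vdash^*\neg\{\omega\}$. So C13′ fails. ∎

## 3 Topologies

Example 2.8 suggests that weakening C11′ to C9′ leads from orders to spaces. A *topological frame* assigns to each world $w$ a topology on a subset of $W$. Its operator is given at $w$ by the relation that this space induces. We need one more axiom, a cut rule.

- **C14′.** $(H\leadsto^*E)\cap((H\cap E)\leadsto^*F)\subseteq H\leadsto^*F$.

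In a space that is not $T_D$, a dense set need not hold piecewise. To cover such spaces as well, define at each world $w$

$$c^+(A)=c(A)\cup\big\{x:\ \{x\}\cup\big(c(A)\cap c(\{x\})\big)\not\vdash\{x\}\big\},$$

and let $w\in H\leadsto^+E$ iff $H\subseteq c^+(H\cap E)$. Like $\leadsto^*$, this operator is defined from $\leadsto$ alone, although its definition mentions individual worlds.

**Theorem 3.1:** *Let $W$ be any nonempty set.*

- (a) *An operator is that of a topological frame whose spaces are all $T_D$ iff it satisfies the basic axioms, C9′, and C12′–C14′.*
- (b) *An operator is that of a topological frame iff it satisfies the same axioms with $\leadsto^+$ in place of $\leadsto^*$.*

**Proof:** For completeness, let $k=c$ in (a) and $k=c^+$ in (b). The map $c$ preserves binary unions by Lemma 2.4(c). So does $c^+$, since by C5′ and Lemma 2.3(c), $\{x\}\cup T\cup T'\vdash\{x\}$ holds iff both $\{x\}\cup T\vdash\{x\}$ and $\{x\}\cup T'\vdash\{x\}$. If $x\in k(k(A))$, then C14′ with $H=k(A)\cup\{x\}$, $E=k(A)$, and $F=A$ gives $x\in k(A)$. So $k$ is idempotent, and Lemma 2.7 supplies a space that induces $\vdash$.

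In case (a), this space is $T_D$. Indeed, if $S=\mathrm{cl}\{x\}-\{x\}$ is not closed, then $x\in c(S)$, so $\mathrm{cl}\{x\}\vdash\neg\{x\}$. Also $\mathrm{cl}\{x\}\vdash^*\{x\}$. Then C12′ gives $x\in c(\emptyset)$, although $x$ belongs to the space.

For soundness, note that $\vdash^d$ satisfies C14′, since a dense subset of a dense subset is dense. So (a) follows from Lemma 2.6. For (b), let a topology $\tau$ on $V$ induce $\vdash$. Worlds outside $V$ lie in every $c(A)$ and do not affect $\vdash$, so assume $V=W$. By Lemma 2.6(a),(b), it suffices to find a topology $\tau^+$ that induces $\vdash$ and has closure operator $c^+$.

Let $\mathrm{cl}$ denote closure in $\tau$. For disjoint $N$ and $A$, the interior of $A$ in $N\cup A$ is $A-\mathrm{cl}\,N$. Hence

$$N\cup A\vdash A\quad\text{iff}\quad N\subseteq\mathrm{cl}(A-\mathrm{cl}\,N).\tag{4}$$

In particular, $x\in c(A)$ iff $x\in A$ or $x\in\mathrm{cl}(A-\mathrm{cl}\{x\})$. Put $S_x=\{y\in\mathrm{cl}\{x\}:x\notin\mathrm{cl}\{y\}\}$, so that $c(\{x\})=\{x\}\cup S_x$. For $T\subseteq S_x$, (4) shows that $\{x\}\cup T\vdash\{x\}$ iff $x\notin\mathrm{cl}\,T$. Therefore

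$$x\in c^+(A)\quad\text{iff}\quad x\in c(A)\ \text{ or }\ x\in\mathrm{cl}(c(A)\cap S_x).\tag{5}$$

Call $x$ *tame* if $x\notin\mathrm{cl}\,S_x$. Let $\tau^+$ be generated by $\tau$ and the sets $O_x=\{x\}\cup\neg\,\mathrm{cl}\{x\}$ for tame $x$. Since $O_x-\{x\}$ is $\tau$-open, adding $O_x$ changes only the neighborhoods of $x$. So a tame $x$ lies in the $\tau^+$-closure of $A$ iff $x\in c(A)$, and any other $x$ does so iff $x\in\mathrm{cl}\,A$.

For tame $x$, this plainly agrees with (5). Suppose $x$ is not tame. By (5), $c^+(A)\subseteq\mathrm{cl}\,A$. Conversely, if $x\in\mathrm{cl}\,A-c(A)$, then $x\in\mathrm{cl}(A\cap\mathrm{cl}\{x\})$. Either $A\cap\mathrm{cl}\{x\}\subseteq S_x$, or $A$ contains a point $y$ with $\mathrm{cl}\{y\}=\mathrm{cl}\{x\}$, in which case $S_x=S_y\subseteq c(A)$. In both cases $x\in\mathrm{cl}(c(A)\cap S_x)$. Thus $c^+$ is the closure operator of $\tau^+$.

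Finally, by (4) for each of the two topologies, $\tau^+$ induces $\vdash$ provided that, for disjoint $N$ and $A$,
$$N\subseteq\mathrm{cl}(A-\mathrm{cl}\,N)\quad\text{iff}\quad N\subseteq c^+(B),\qquad\text{where }B=A-c^+(N).$$
Suppose the left side holds. The set $A-\mathrm{cl}\,N$ misses $\mathrm{cl}\{n\}$ for every $n\in N$, so $N\subseteq c(A-\mathrm{cl}\,N)\subseteq c^+(B)$.

Suppose the right side holds. Since $c^+(B)\subseteq\mathrm{cl}\,B$, it suffices to show that every $b\in B\cap\mathrm{cl}\,N$ lies in $\mathrm{cl}(A-\mathrm{cl}\,N)$. As $b\in\mathrm{cl}\,N-c^+(N)$, the point $b$ is tame and belongs to the $\tau$-open set $U=\neg\,\mathrm{cl}(N-\mathrm{cl}\{b\})$. So $b\in\mathrm{cl}(N\cap\mathrm{cl}\{b\})$, and by tameness some $n\in N$ has $\mathrm{cl}\{n\}=\mathrm{cl}\{b\}$. This $n$ is also tame and lies in $c^+(B)-B$. Hence $n$, and with it $b$, lies in $\mathrm{cl}(B-\mathrm{cl}\{b\})$. It follows that $b\in\mathrm{cl}\big(B\cap(U-\mathrm{cl}\{b\})\big)$. The open set $U-\mathrm{cl}\{b\}$ misses $N$, and so misses $\mathrm{cl}\,N$. Thus $b\in\mathrm{cl}(A-\mathrm{cl}\,N)$. ∎

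## 4 The Size of the Axioms

Each axiom in Theorem 2.1 involves only finitely many events. Could axioms of the same logical form work for infinite $W$? If not, how many events are needed?

A *term* is built from event variables by complement, arbitrary unions, and $\leadsto$. An *$\forall\exists$ axiom* has the form

> for every world $w$ and all events $X_i$ $(i\in I)$, there are events $Y_k$ $(k\in K)$ such that $\theta$,

where $\theta$ is a possibly infinite Boolean combination of statements $w\in t$ and $t=t'$ about terms in these variables. Its *width* is $|I|$. It is *sound* if it holds in every preferential frame. For example, C1′–C10′ can all be written as $\forall\exists$ axioms of finite width. A set of sound axioms is *complete for $W$* if every operator on $W$ that satisfies it is preferential.

**Theorem 4.1:** *Let $W$ be a nonempty set.*

- (a) *Some set of sound $\forall\exists$ axioms of finite width is complete for $W$ iff $W$ is finite.*
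- (b) *For each infinite cardinal $\mu$, some set of sound $\forall\exists$ axioms of width at most $\mu$ is complete for $W$ iff $|W|\le2^\mu$.*

**Proof:** The argument for necessity adapts the familiar preservation of $\forall\exists$ sentences under directed unions. Call a set *small* if it is finite, in case (a), or has size at most $2^\mu$, in case (b). Call it *large* otherwise. Suppose $W$ is large. Let $r(A)$ be $0$, $1$, or $2$ according as $A$ is empty, small and nonempty, or large, and define $\leadsto$ by (3). As in Example 2.8, C11′ fails, so $\leadsto$ is not preferential. I show that it satisfies every sound axiom of the permitted width.

Fix such an axiom, a world $w$, and events $X_i$. Divide $W$ into cells according to membership in the $X_i$. The set of cells is small. So the set $S$ consisting of $w$ and all members of small cells is small. Let $\Pi$ be the partition of $W$ into the singletons of $S$ and the sets $C-\{w\}$, for $C$ a large cell. Each $X_i$ is a union of blocks of $\Pi$, and a union of blocks is large iff it includes a large block.

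Make $\Pi$ into a preferential frame by using the same total preorder at every block: the large blocks are tied at the bottom, and the singletons are tied above them. Here $H\to E$ holds iff $E$ contains all large blocks of $H$, if $H$ has any, and iff $H\subseteq E$ otherwise. This is exactly what (3) says about the corresponding unions. So the injective map sending a set of blocks to its union preserves complements, arbitrary unions, and the conditional. By soundness, the axiom has witnesses $Y_k$ in the frame on $\Pi$, at the block $\{w\}$. Their images are witnesses in $W$.

Sufficiency in (a) follows from Theorem 2.1. For (b), take variables $X_i$ for $i<\mu$. Call $Y$ *homogeneous* if $Y\ne\emptyset$ and, for every $i$, either $Y\subseteq X_i$ or $Y\subseteq\neg X_i$. This can be expressed without quantifiers. Add the following $\forall\exists$ axioms of width $\mu$ to the basic axioms and C9′.

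- **D1.** If $A\cup B\vdash A$ and $B\not\vdash\emptyset$, then either $B$ has a nonempty proper subset, or some homogeneous $Y\subseteq A$ has $Y\cup B\vdash Y$.
- **D2.** If $H\vdash\neg E$ and $H\not\vdash\emptyset$, then some homogeneous $Y\subseteq H$ has $(H\cap E)\cup Y\not\vdash E$.
- **D3.** If $H\not\vdash E$, then there is a homogeneous $Y\subseteq H$ such that either $(H\cap E)\cup Y\not\vdash E$, or else $Y\subseteq E$, $Y\not\vdash\emptyset$, and $(H-E)\cup Y\vdash\neg E$.

To check soundness, note that singletons are always homogeneous. In D1, if $B$ has no nonempty proper subset, then $B=\{x\}$ with $x\in W_w$. By Lemma 2.5, some $y\in A$ has $y\le x$, and we take $Y=\{y\}$. In D2, if no singleton works, then $H\vdash^*E$, contrary to C12′. In D3, suppose no singleton works. The failure of the first alternative makes $H\cap W_w\cap E$ dense in $H\cap W_w$. The failure of the second shows that no point of this set lies above a point of $H-E$, so it is also open there. Then $H\vdash E$, a contradiction.

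Now suppose $|W|\le2^\mu$ and an operator on $W$ satisfies these axioms. Choose the $X_i$ to separate the points of $W$, so that the homogeneous sets are exactly the singletons. By D1, each $x\in c(A)-c(\emptyset)$ lies in $c(\{y\})$ for some $y\in A$. So $c$ preserves unions of nonempty families, and it is idempotent by Lemma 2.4(d). By Lemma 2.4(b), D2 gives condition (i) of Lemma 2.7 for $k=c$.

For condition (ii), let $U$ be dense and open in $H\subseteq V$, and apply D3 with $E=U$. The first alternative would give a point of $H$ outside $c(U)$, contrary to density. The second would give a point of $U$ in $c(H-U)$, contrary to openness. Hence $H\vdash U$. So Lemma 2.7 applies, and we obtain the order exactly as in the proof of Theorem 2.2. ∎

In particular, sound $\forall\exists$ axioms of countable width suffice exactly when there are at most continuum many worlds.

## 5 Conclusion

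Set-theoretic completeness for preferential frames does not depend on finiteness, or on the existence of closest worlds. On an infinite set, a conclusion may hold piecewise without holding outright. In a preferential frame, this is the difference between a dense set and a set with dense interior. Axioms C12′ and C13′ govern that difference, and C11′ ensures that the topology comes from an order. The proofs use the assumption that every set of worlds is an event. I leave open what the right axioms are when the events form a smaller algebra, such as the Borel sets.
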